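# Cost-Aware Learning at Rate 1/ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-aware learning asks for the cheapest way to minimize a finite sum whose components have different query costs. For $n$ Lipschitz convex components in dimension $d$, known methods pay either order $1/\epsilon^2$ or the price of $d$ full passes. We give an algorithm whose cost grows as $1/\epsilon$, apart from logarithmically many passes and $\tilde O(d)$ single queries. With unit costs it makes $O(\sqrt n/\epsilon)+\tilde O(n+d)$ subgradient queries, a rate that previously required a proximal oracle. Up to logarithmic factors and one pass, the algorithm is optimal among span algorithms for all costs, Lipschitz constants, dimensions and accuracies. For unrestricted algorithms and $n\gg\sqrt d$, we locate the accuracy at which $\tilde O(n+d)$ queries stop being enough.

## 1 Introduction

On nonsmooth convex objectives, stochastic gradient descent (SGD) pays for accuracy at the rate $1/\epsilon^2$. Mohri et al. (2026) studied the case where component $i$ has Lipschitz constant $G_i$ and query cost $c_i$. They showed that SGD should sample proportionally to $G_i/\sqrt{c_i}$, and asked whether their upper and lower bounds can be matched. Their lower bound requires $n\ge G^2/\epsilon^2$, so it concerns learners that need at most about one pass. What a multi-pass learner must pay was left open.

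The question is unresolved even for unit costs. The alternative to SGD is a cutting-plane method, which makes $\tilde O(d)$ steps and queries all $n$ components at each one. The rate $\sqrt n/\epsilon$ is available if each query solves a proximal subproblem exactly (Woodworth and Srebro, 2016), but that subproblem is itself a nonsmooth convex program.

We show that the proximal oracle can be replaced by $\tilde O(d)$ additional subgradient queries **in total**. The contributions are as follows.

1. **Cost-Aware Cutting Planes (§4.1–4.3).** On a domain of diameter $D$, the algorithm reaches error $\epsilon$ at expected cost
$$O\Big(\frac{D}{n\epsilon}\Big(\sum_i (G_ic_i)^{2/3}\Big)^{3/2}\Big)+\tilde O\Big(\sum_i c_i+d\max_i c_i\Big).$$
Its base sampling distribution is $p_i\propto G_i^{2/3}c_i^{-1/3}$. Measured in passes, the leading term is at most of the order of the square root of the SGD bound.
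2. **Lower bounds (§4.4).** We determine the multi-pass minimax cost of span algorithms for all problem parameters. The same formula holds for unrestricted algorithms under a condition on the dimension. We also prove a sharp threshold for nearly linear query complexity.

## 2 Related Work

**Importance sampling for SGD.** Zhao and Zhang (2015) and Mohri et al. (2026) choose the sampling distribution to reduce variance or cost. This improves the coefficient of $1/\epsilon^2$ and leaves the exponent unchanged.

**Nonsmooth finite sums.** With proximal queries, the dimension-free complexity is $n+\sqrt n/\epsilon$ up to logarithms when $\epsilon\lesssim1/\sqrt n$ (Woodworth and Srebro, 2016). Primal-dual methods with $1/\epsilon$ rates also use proximal steps (Chambolle et al., 2018; Song et al., 2021). Sliding replaces those steps by subgradient steps, but needs order $1/\epsilon^2$ of them (Lan et al., 2020).

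**Cutting-plane methods.** The closest algorithm is that of Dong et al. (2022). It makes $\tilde O(\sum_i d_i)$ queries when component $i$ depends on $d_i$ coordinates, which is $\tilde O(nd)$ for general components. To our knowledge, $\min\{\epsilon^{-2},nd\}$ is the best published bound in our model, up to logarithms.

**Borrowed techniques.** Keeping one lower model per component follows Mairal (2015). Gibbs distributions appear in Kalai and Vempala (2006), and with a Gaussian factor in Gopi et al. (2022). Our steering step is in the spirit of Blackwell (1956). Comparing actual updates with hypothetical ones is familiar from Alacaoglu et al. (2022). The lower bounds combine hidden chains, as in Woodworth and Srebro (2016), with a version of the wall function of Bubeck et al. (2019).

## 3 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be a convex body of diameter $D$ containing the origin. We minimize $f=\frac1n\sum_i f_i$ over $\mathcal X$, where each $f_i$ is convex.

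A query $(i,x)$ costs $c_i>0$. It returns $f_i(x)$ and a subgradient of norm at most $G_i>0$, chosen by a fixed rule. We call the resulting affine minorant the *tangent* at $x$. Unlike SGD, our algorithm uses the function value. The numbers $c_i$ and $G_i$ are known, and the output must satisfy $\mathbb E f(\hat x)-\min f\le\epsilon$. Only queries are charged.

Write
$$w_i=G_iD/n,\qquad W=\sum_iw_i,\qquad \Lambda=\lceil\log_2(W/\epsilon)\rceil,\qquad \bar d=d\Lambda,$$
and assume $\epsilon\le W/2$. For a vector $a$, let $\|a\|_{(k)}$ be the Euclidean norm of its $k$ largest entries in absolute value, or of all entries if there are fewer. The letter $C$ denotes absolute constants. Tildes hide powers of $\log(ndW/\epsilon)$.

A *span algorithm* places every query, and its output, in the span of the subgradients already returned. On a ball centered at the origin, SGD and the center-of-gravity method are span algorithms. For this domain, let $\mathcal K^*$ be the minimax expected cost over all randomized algorithms, and $\mathcal K^*_{\rm span}$ the minimax expected cost over randomized span algorithms.

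## 4 Cost-Aware Cutting Planes

The algorithm keeps a lower model of each component and queries near the mean $z$ of a Gibbs distribution for their sum. When a model is noticeably too low, the new tangent removes a constant fraction of the mass. This happens only $\tilde O(d)$ times in expectation, whichever components are responsible.

The difficulty is that such a component is found only after a delay. Checking every component after every cut removes the delay but takes $nd$ queries. We tolerate the delay and output the time average of $z$.

Each delay leaves a displacement between this average and a point that is good for component $i$. The algorithm records these displacements in a vector $E_i$. When the distribution is wide along $E_i$, it visits $i$ more often and shifts the query against $E_i$. This makes the displacements add in squares. Appendix A gives the full procedure.

### 4.1 Cost Analysis

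For the most general bound, we divide the components into three groups. *Light* components are sampled at SGD rates, *medium* components are steered as above, and *heavy* components are checked after every change of the model.

**Theorem 4.1.** Partition $[n]=L\cup M\cup H$, and choose rates $T_i>0$ for $i\in L\cup M$ such that
$$\sum_{i\in L}\frac{w_i^2}{T_i}\le\epsilon^2,\qquad \Big\|\Big(\frac{w_i}{T_i}\Big)_{i\in M}\Big\|_{(\bar d)}\le\epsilon. \tag{1}$$
Cost-Aware Cutting Planes has expected error at most $\epsilon$ and expected cost
$$O\Big(\sum_{i\in L\cup M}c_i(T_i+\Lambda)+d\Lambda^2\Big(\max_{i\in M}c_i+\sum_{i\in H}c_i\Big)\Big).$$
On a ball centered at the origin, it is a span algorithm.

The proof is in Appendix B. The improvement comes from the second condition in (1): a medium component contributes $w_i^2/T_i^2$ to the squared error, where SGD gives $w_i^2/T_i$.

### 4.2 Derivation of the Optimal Distribution

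**Theorem 4.2.** Among rates with $\sum_iw_i^2/T_i^2\le\epsilon^2$, the cost $\sum_ic_iT_i$ is minimized when $T_i$ is proportional to
$$p_i^*=\frac{G_i^{2/3}c_i^{-1/3}}{\sum_jG_j^{2/3}c_j^{-1/3}}.$$
With these rates and $M=[n]$, the expected cost is $O(\mathcal C+\Lambda\sum_ic_i+d\Lambda^2\max_ic_i)$, where
$$\mathcal C=\frac{D}{n\epsilon}\Big(\sum_i(G_ic_i)^{2/3}\Big)^{3/2}.$$

*Proof.* Hölder's inequality gives
$$\sum_i(w_ic_i)^{2/3}=\sum_i(c_iT_i)^{2/3}\Big(\frac{w_i^2}{T_i^2}\Big)^{1/3}\le\Big(\epsilon\sum_ic_iT_i\Big)^{2/3}.$$
Equality holds when the constraint is tight and $T_i^3\propto w_i^2/c_i$. These rates satisfy (1), so Theorem 4.1 applies. ∎

Appendix D treats strongly convex objectives.

### 4.3 Cost-Improvement over Baselines

The bound for Cost-Aware SGD is $\mathcal K_{\rm SGD}=\epsilon^{-2}(\sum_iw_i\sqrt{c_i})^2$. Hölder's inequality, applied to $(w_i\sqrt{c_i})^{2/3}c_i^{1/3}$, gives
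$$\frac{\mathcal C}{\sum_ic_i}\le\sqrt{\frac{\mathcal K_{\rm SGD}}{\sum_ic_i}}.$$
Thus $P$ passes' worth of SGD cost becomes $O(\sqrt P+\Lambda)$ passes' worth, plus $O(d\Lambda^2)$ single queries.

Now take $c_i=1$ and $G_i=G$, and put $\delta=\epsilon/(GD)$. Theorem 4.1 gives
$$O\Big(\frac{\sqrt{\min\{n,d\Lambda\}}}{\delta}+n\Lambda+d\Lambda^2\Big)\ \text{ queries}. \tag{2}$$
For example, if $n=\sqrt d$ and $\delta=d^{-3/4}$, the SGD and cutting-plane bounds are both about $d^{3/2}$. Bound (2) is $\tilde O(d)$, and a single function already requires $\Omega(d)$ queries.

### 4.4 Lower Bound

Let $\mathcal C(M)$ be the least value of $\sum_{i\in M}c_iT_i$ subject to $\|(w_i/T_i)_{i\in M}\|_{(d)}\le\epsilon$. Define
$$\mathcal K^\circ=\min_{[n]=L\cup M\cup H}\Big\{\frac1{\epsilon^2}\Big(\sum_{i\in L}w_i\sqrt{c_i}\Big)^2+\mathcal C(M)+d\max_{i\in M}c_i+d\sum_{i\in H}c_i\Big\}.$$

**Theorem 4.3.** For all $n,d,\epsilon$, costs and Lipschitz constants,
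$$\mathcal K^*_{\rm span}+\sum_ic_i=\tilde\Theta\Big(\mathcal K^\circ+\sum_ic_i\Big).$$
The same holds for $\mathcal K^*$ if $d\ge(\sum_iw_i^{2/3})^{3/2}/\epsilon$.

For equal Lipschitz constants the last condition reads $d\ge\sqrt n/\delta$, which allows $d$ far below $\delta^{-2}$.

**Theorem 4.4.** Let $c_i=1$ and $G_i=G$, and let $\delta$ be smaller than an absolute constant. Then
$$\mathcal K^*_{\rm span}=\tilde\Theta\Big(\min\Big\{\frac1{\delta^2},\ n+d+\frac{\sqrt{\min\{n,d\}}}\delta,\ nd\Big\}\Big).$$
Put $\delta_*=\sqrt{\min\{n,d\}}/\max\{n,d\}$. If $\delta\ge\delta_*$, then $\mathcal K^*=\tilde\Theta(\min\{\delta^{-2},n+d\})$. If $\delta=\delta_*/\kappa$ with $\kappa\ge1$, then
$$\tilde\Omega\big(\min\{\kappa^{2/3}(n+d),\ n\sqrt d\}\big)\le\mathcal K^*\le\tilde O\big(\kappa(n+d)\big).$$

Consequently, when $n\sqrt d$ is polynomially larger than $n+d$, our algorithm has nearly linear query complexity whenever any algorithm does. Both theorems are proved in Appendix C.

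## 5 Conclusion

In the multi-pass regime, subgradient queries achieve the proximal rate at an additive price of $\tilde O(d)$ queries. Both the dependence on accuracy and the best sampling distribution differ from those of SGD.

**Future Directions.** Three questions remain open here. For unrestricted algorithms below $\delta_*$, Theorem 4.4 leaves a gap. Theorem 4.3 does not resolve costs smaller than one pass. Finally, like the center-of-gravity method, our algorithm uses exact moments of explicit log-concave densities, and we have not analyzed its running time.

## A Algorithm

Rescale space so that $\mathcal X$ has diameter $\sqrt{\bar d}$. Query every component at the origin and use these tangents as the initial models. Run one phase for each $\Delta=W,W/2,\dots,W/2^{\Lambda-1}$, and return the output of the last phase. Models are kept between phases.

**State of a phase.** Put $\beta=64\bar d/\Delta$ and $h_i=\beta f_i/n$. Then $h_i$ has Lipschitz constant $s_i=\beta w_i/\sqrt{\bar d}$. Merge the heavy components into $h_0=\sum_{i\in H}h_i$, which is queried by querying all of them.

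For $i\in\{0\}\cup L\cup M$, the model $\hat h_i\le h_i$ is the maximum of the tangents added so far. Let $h$ and $\hat h$ denote the sums over these indices. Define
$$\pi(dx)\propto e^{-\hat h(x)-\|x\|^2/2}\,\mathbf 1_{\mathcal X}(x)\,dx,\qquad z=\mathbb E_\pi X,\qquad \gamma_i=\big(h_i(z)-\mathbb E_\pi\hat h_i\big)_+ .$$
One query determines the *gap* $\gamma_i$.

For $i\in M$, put $\sigma_i=\max\{1,s_i\}$ and
$$Y_i=\big(X,\ (\hat h_i(X)+\xi)/\sigma_i\big)\in\mathbb R^{d+1},$$
where $X\sim\pi$ and $\xi$ is an independent standard exponential variable. Let $\mu_i$ and $\Sigma_i$ be its mean and covariance. The algorithm stores a vector $E_i\in\mathbb R^{d+1}$ and sets
$$\rho_i=(E_i^\top\Sigma_iE_i)^{1/2},\qquad r_i=\max\{1,\rho_i\}.$$
For $i\in L$, put $r_i=1$. The algorithm also keeps a *buffer* of tangents that have not yet been added.

**Settle($i$).** Query $h_i$ at $z$. While $\gamma_i>1$, add the tangent, recompute $\pi$ and $z$, and query again.

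**Visit($i$).** Unprimed quantities refer to the start of the visit. The displacement $v$ is zero unless specified.

1. If $r_i=1$, query at $z$ and accept if $\gamma_i\le1$. Otherwise set $(x,y)=\mu_i-\Sigma_iE_i/(10\rho_i)$, query at $x$, and accept if $h_i(x)\le\sigma_iy$.
2. Act on the outcome.
   - *Quiet* (accepted, $r_i=1$). Store the tangent and $\gamma_i$ in the buffer, unless $i$ is already there. If the stored gaps sum to at least $1$, add all stored tangents.
   - *Steered* (accepted, $r_i>1$). Set $v=-\Sigma_iE_i/(10\rho_i)$.
   - *Cut* (rejected). Add the tangent. If $i\in M$, run Settle($i$), obtaining $\pi'$ and $z'$, and set
   $$v=\big(z'-z,\ (\mathbb E_{\pi'}\hat h_i-\mathbb E_\pi\hat h_i)/\sigma_i\big).$$
3. If $i\in M$, replace $E_i$ by $E_i+v/r_i$.
4. If a model changed, empty the buffer and run Settle($0$).

**Phase.** Set all $E_i=0$, empty the buffer, and run Settle($0$). Let
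$$\tau_i=A^2\max\{1,T_i\epsilon/\Delta\},$$
where $A$ is a large absolute constant. During the time interval $[0,1]$, visit each $i\in L\cup M$ according to an exponential clock with current rate $\tau_ir_i$. Visits take no time. Output $b=\int_0^1z_t\,dt$.

## B Proofs

### B.1 Log-concave distributions

We use three facts, together with Prékopa's theorem that marginals of log-concave functions are log-concave.

**(F1)** A real log-concave variable $U$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Pr(U\ge0)\ge1/e$ and $\Pr(|U|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, §5).

**(F2)** Let $\pi\propto e^{-V-\|x\|^2/2}$ with $V$ convex and possibly infinite, and let $\varphi$ be $1$-Lipschitz. Then $\operatorname{Var}_\pi\varphi\le1$, and $|\mathbb E_{\pi'}\varphi-\mathbb E_\pi\varphi|^2\le2\,\mathrm{KL}(\pi'\|\pi)$ for every $\pi'$ (see Bobkov and Ledoux, 2000).

**(F3)** If $\pi$ is log-concave and $Z$ is concave and bounded on its support, then $\pi(Z\ge\mathbb E_\pi Z)\ge1/e$. Indeed, $S(t)=\pi(Z\ge t)$ is log-concave and $\Pr(S(Z)\le u)\le u$. Jensen's inequality gives $\ln S(\mathbb EZ)\ge\mathbb E\ln S(Z)\ge-1$.

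By (F2), $\Sigma_i\preceq3I$. The density of $Y_i$ is proportional to
$$\exp\Big(-\sum_{j\ne i}\hat h_j(x)-\sigma_iy-\|x\|^2/2\Big)\,\mathbf 1\{x\in\mathcal X,\ \sigma_iy\ge\hat h_i(x)\}, \tag{3}$$
so $Y_i$ is log-concave.

### B.2 The potential

Let $\nu\propto e^{-\|x\|^2/2}\mathbf 1_{\mathcal X}$ be a probability measure, and put $\Phi=-\ln\mathbb E_\nu e^{-\hat h}$. The *gain* of a change $\hat h\to\hat h'$ is the increase in $\Phi$. Direct substitution shows that it equals
$$g=\mathrm{KL}(\pi'\|\pi)+\mathbb E_{\pi'}(\hat h'-\hat h). \tag{4}$$
Both terms are nonnegative. If only $\hat h_i$ changes, with $i\in M$, then (3) shows that the new law of $Y_i$ is the old law conditioned on an event of probability $e^{-g}$.

**Lemma B.1.** We have $\min\hat h\le\mathbb E_\pi\hat h\le\Phi\le\min\hat h+7\bar d$. All queries lie in $\mathcal X$. Within a phase, every addition of a single tangent or of the buffer has gain at least $1/4$.

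*Proof.* The first two inequalities follow from $\Phi=\mathbb E_\pi\hat h+\mathrm{KL}(\pi\|\nu)$. For the third, shrink $\mathcal X$ toward a minimizer of $\hat h$ by the factor $\alpha=\Delta/(64W)$. The resulting set has $\nu$-measure at least $\alpha^de^{-\bar d/2}$. On it, $\hat h\le\min\hat h+\alpha\beta W=\min\hat h+\bar d$. The bound follows because $d\ln(1/\alpha)\le5.2\,\bar d$.

Suppose the added tangents $\ell_i$ were taken at $z$. Let $Z$ be the sum of $\ell_i-\hat h_i$ over those with positive gap. Then $Z$ is concave, $\mathbb E_\pi Z\ge1$, and $\hat h'-\hat h\ge Z_+$. By (F3),
$$e^{-g}\le1-(1-e^{-1})/e<e^{-1/4}.$$

Now consider a shifted point $(x,y)$. By Cauchy–Schwarz, every linear functional at $(x,y)$ is within a tenth of a standard deviation of its mean under $Y_i$. By (F1), every closed halfspace containing $(x,y)$ has probability at least $1/e-1/10>1/4$. In particular, $(x,y)$ lies in the support of $Y_i$, so $x\in\mathcal X$. If the point is rejected, the tangent removes such a halfspace from (3), and $g\ge\ln(4/3)>1/4$. ∎

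### B.3 One visit

Write vectors in $\mathbb R^{d+1}$ as $v=(v^x,v^y)$. Let $\gamma_i^{\rm buf}$ be the gap stored for $i$, or zero if there is none. Below, $g$ is the gain of a visit before its step 4.

**Lemma B.2.** Every visit satisfies $z+v^x\in\mathcal X$ and
$$h_i(z+v^x)\le\mathbb E_\pi\hat h_i+\sigma_iv^y+q+\gamma_i^{\rm buf}, \tag{5}$$
where the term $\sigma_iv^y$ is absent for light components, and $q\ge0$ and $v$ obey the following table.

| Visit | $q$ | $\lVert v\rVert^2$ | Change in $\lVert E_i\rVert^2$ |
|---|---|---|---|
| Quiet | $\gamma_i-\gamma_i^{\rm buf}$ | $0$ | $0$ |
| Steered | $1$ | $\le0.03$ | $\le-1/6$ |
| Medium cut | $\le5g$ | $\le4g$ | $\le24g$ |
| Light cut | $\le g+2s_i\sqrt{2g}$ | $0$ | not applicable |

*Proof.* The quiet case is the definition of $\gamma_i$. A stored gap equals the current gap, because the buffer is emptied whenever a model changes.

For a steered visit, acceptance gives (5) with $q=1$. We have $\|v\|^2\le3/100$, $\langle E_i,v\rangle=-\rho_i/10$ and $r_i=\rho_i>1$. So $\|E_i\|^2$ changes by at most $-0.2+0.03<-1/6$.

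For a medium cut, Settle ends with $h_i(z')\le\mathbb E_{\pi'}\hat h_i'+1$. This gives (5) with $q=1+\eta$, where $\eta=\mathbb E_{\pi'}(\hat h_i'-\hat h_i)$. By (4), $\eta\le g$. Since $g\ge1/4$, we get $q\le5g$. Applying (F2) to linear functions and to $\hat h_i/\sigma_i$ gives $\|v\|^2\le4g$.

It remains to bound $\langle E_i,v\rangle$ for a medium cut. The variable $\langle E_i,Y_i\rangle$ is log-concave with standard deviation $\rho_i$. By (F1), conditioning on an event of probability $e^{-g}$ raises its mean by at most
$$\rho_i\int_0^\infty\min\{1,e^{g+1-t}\}\,dt=\rho_i(g+2).$$
Moreover, $v=\mu_i'-\mu_i-(0,\eta/\sigma_i)$. The independent variable $\xi$ ensures that $|E_i^y|/\sigma_i\le\rho_i$. Hence
$$\langle E_i,v\rangle\le\rho_i(2g+2)\le10\rho_ig.$$
Since $r_i\ge\max\{1,\rho_i\}$, the change in $\|E_i\|^2$ is at most $20g+4g$.

For a light cut, take $q=\gamma_i=\mathbb E_\pi Z$, where $Z=\ell_i-\hat h_i$ is $2s_i$-Lipschitz. By (F2) and (4),
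$$\mathbb E_\pi Z\le\mathbb E_{\pi'}Z+2s_i\sqrt{2g}\le g+2s_i\sqrt{2g}.\qquad∎$$

### B.4 One phase

Let $R=f(b_{\rm old})-\min\hat h/\beta$ at the start of a phase, where $b_{\rm old}$ is the previous output, or the origin in the first phase. This quantity bounds the error of $b_{\rm old}$. Let $R'$ be the corresponding quantity for $b$ and the final model. Expectations in this subsection are conditional on the start of the phase.

**Lemma B.3.** If $A$ is large enough, then $\mathbb ER'\le(R+\Delta)/4$.

*Proof.* Since $\hat h\le h$, Lemma B.1 bounds the total gain of the phase by
$$\Gamma=\beta R+7\bar d.$$
Let $N_{\rm st}$ be the number of steered visits. Summing the last column of the table gives, at all times,
$$\sum_{i\in M}\|E_i\|^2+N_{\rm st}/6\le24\Gamma. \tag{6}$$
Thus $N_{\rm st}\le144\Gamma$. A medium cut has $\|v\|\le2\sqrt g\le4g$, so
$$\sum_{\rm visits}\|v\|^2\le9\Gamma,\qquad\sum_{\rm visits}\|v\|\le29\Gamma. \tag{7}$$
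By (6), all clock rates are bounded, so the process is well defined.

*Hypothetical visits.* Let $v_{t,i}$ and $q_{t,i}$ be the values that a visit to $i$ at time $t$ would produce. They are bounded and are determined by the state just before $t$. The algorithm does not compute them. Put $e_i=\int_0^1v_{t,i}\,dt$.

The time average of $z_t+v^x_{t,i}$ is $b+e_i^x$. Average (5) over time, apply convexity, and use the Lipschitz bound to move from $b+e_i^x$ to $b$. Between visits, the stored gaps sum to less than $1$ and $\gamma_0\le1$. Also, $\mathbb E_\pi\hat h$ never exceeds the final value of $\Phi$. Summing over components and using Lemma B.1 gives
$$\beta R'\le7\bar d+2+\sqrt2\sum_{i\in M}\sigma_i\|e_i\|+\sum_{i\in L\cup M}\int_0^1q_{t,i}\,dt. \tag{8}$$

For every bounded predictable quantity $\phi_{t,i}$, the clocks satisfy
$$\mathbb E\sum_{\text{visits to }i}\phi_{t,i}=\mathbb E\int_0^1\tau_ir_{t,i}\,\phi_{t,i}\,dt. \tag{9}$$

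*The displacement term.* The vector $E_i$ jumps by $v_{t,i}/r_{t,i}$ at rate $\tau_ir_{t,i}$. Therefore $E_i-\tau_ie_i$ is the final value of a compensated jump martingale. Its second moment is the expected sum of the squared jumps.

Put $u_i=\tau_i\mathbb E\|e_i\|$. By (6) and the first bound in (7),
$$\|u\|_2\le(\sqrt{24}+3)\sqrt\Gamma\le8\sqrt\Gamma.$$
By (9) and the second bound in (7), $\|u\|_1\le29\Gamma$.

Let $a_i=\sigma_i/\tau_i$. Since $\sigma_i\le1+s_i$, condition (1) gives
$$\|a\|_{(\bar d)}\le\frac{\sqrt{\bar d}}{A^2}+\frac{\beta\Delta}{A^2\sqrt{\bar d}}=\frac{65\sqrt{\bar d}}{A^2}.$$
Apply Cauchy–Schwarz to the $\bar d$ largest entries of $a$. Every other entry is at most $\|a\|_{(\bar d)}/\sqrt{\bar d}$. As $\bar d\le\Gamma$, we obtain
$$\mathbb E\sum_{i\in M}\sigma_i\|e_i\|=\sum_{i\in M}a_iu_i\le\frac{65}{A^2}\big(8\sqrt{\bar d\,\Gamma}+29\Gamma\big)\le\frac{C\Gamma}{A^2}.$$

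*The remainder term.* By (9), the last term of (8) has expectation at most $\mathbb E\sum_{\rm visits}q/\tau_i$. The model changes at most $4\Gamma$ times, and the quiet remainders between two changes sum to at most $2$. Hence all remainders, apart from the terms $2s_i\sqrt{2g}$, sum to at most $C\Gamma$. They contribute at most $C\Gamma/A^2$.

A light component has $\tau_i$ visits in expectation. By Cauchy–Schwarz and (1), the terms $2s_i\sqrt{2g}$ contribute at most
$$2\sqrt{2\Gamma}\Big(\sum_{i\in L}\frac{s_i^2}{\tau_i}\Big)^{1/2}\le2\sqrt{2\Gamma}\cdot\frac{64\sqrt{\bar d}}A\le\frac{C\Gamma}A,$$
where we used $\epsilon\le\Delta$.

For large $A$, (8) now gives $\beta\,\mathbb ER'\le9\bar d+\Gamma/4\le11\bar d+\beta R/4$. Dividing by $\beta=64\bar d/\Delta$ proves the lemma. ∎

### B.5 Proof of Theorem 4.1

Initially $R\le W$. By Lemma B.3 and induction, $\mathbb ER\le\Delta$ at the start of every phase. The final expected error is therefore at most $W2^{-\Lambda}\le\epsilon$. It also follows that $\mathbb E\Gamma\le71\bar d$ in every phase.

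The queries in a phase are of three kinds.

- Quiet visits and light cuts occur only when $r_i=1$. They make at most $\tau_i$ expected queries to component $i$.
- Steered visits and medium cuts make at most $144\Gamma+8\Gamma$ queries in total.
- Calls to Settle($0$) make at most $1+4\Gamma$ queries to $h_0$, because every query after the first follows its own addition to a model.

The sum of $\tau_i$ over the phases is $O(T_i+\Lambda)$. This proves the cost bound.

Finally, let $\mathcal X$ be a ball centered at the origin, and let $S$ be the span of the subgradients seen so far. The models and $\pi$ are invariant under reflection through $S$. Hence $z\in S$, and $\Sigma_i$ maps $S\times\mathbb R$ into itself. By induction $E_i\in S\times\mathbb R$, so all queries and the output lie in $S$. ∎

## C Lower Bound

We use two known bounds on the expected number of queries of a randomized algorithm. Both hold when the relative accuracy $\delta$ is below an absolute constant.

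**(L1)** Minimizing one Lipschitz convex function on a ball in $\mathbb R^d$ takes $\Omega(\min\{\delta^{-2},d\})$ queries (Nemirovski and Yudin, 1983; Garg et al., 2021).

**(L2)** Minimizing an average of $n$ linear functions on an interval takes $\Omega(\min\{\delta^{-2},n\})$ queries. This is the unit-cost case of the lower bound of Mohri et al. (2026), applied at accuracy $\max\{\delta,n^{-1/2}\}$. On their instances, values reveal nothing beyond gradients.

**Lemma C.1.** Let $N,m,k$ be positive integers, and put $\gamma=C_0\sqrt{\log(2Nd)/d}$ for a large absolute constant $C_0$. Consider $N$ convex $1$-Lipschitz components on the unit ball, and an algorithm that makes at most $Nk/200$ expected queries on every instance. Suppose that either

1. it is a span algorithm and $mk\le d$, or
2. $8\gamma^2mk^2\le1$.

Then, on some instance, its expected error for the sum $\sum_if_i$ is at least
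$$\frac1{Ck}\sqrt{\frac{\min\{N,mk\}}{\log(2N)}}.$$

*Proof.* **Step 1: The hard instance.** Draw a uniformly random orthonormal family $(v_{a,j})_{a\le m,\,j\le k}$. Put $\alpha=1/\sqrt{mk}$ and $\theta=\alpha/(2k)$. Chain $a$ consists of the affine *links*
$$\lambda_{a,1}(x)=\alpha-\langle v_{a,1},x\rangle,\qquad\lambda_{a,j}(x)=\langle v_{a,j-1}-v_{a,j},x\rangle-\theta\quad(j\ge2).$$
Give each link an independent uniform owner in $[N]$. Let $\lambda^{(i)}$ be the vector of links owned by $i$.

In case 1, set $\omega=0$. In case 2, define the wall $\omega$ by
$$V(x)=\max\{\langle u,x\rangle:\|u\|\le1,\ |\langle u,v_{a,j}\rangle|\le\gamma\text{ for all }a,j\},\qquad\omega=(V-\gamma\sqrt{mk})_+.$$
The assumption of case 2 gives
$$2\gamma V\le2\gamma\omega+\theta/2. \tag{10}$$

Define
$$3f_i=\omega+\big\|(\lambda^{(i)}-2\gamma\omega\mathbf 1)_+\big\|_2=\max_{y\ge0,\ \|y\|_2\le1}\big\{\langle y,\lambda^{(i)}\rangle+(1-2\gamma\|y\|_1)\,\omega\big\}.$$
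In case 2, the coefficient of $\omega$ lies in $[0,1]$. The linear part of $\lambda^{(i)}$ has operator norm at most $2$. So in both cases $f_i$ is convex and $1$-Lipschitz. All components are nonnegative, and they vanish at the unit vector $\alpha\sum_{a,j}v_{a,j}$.

The oracle forms its subgradient from the minimum-norm maximizers $y$ and $u$. Where $\omega=0$, it uses the zero subgradient of $\omega$.

**Step 2: Links are found in order.** Fix the algorithm's random bits, and put $Q=Nk/50$. We simulate up to $Q$ queries while maintaining a set $S$ of *revealed* links, which is a prefix of each chain. Revealing link $(a,j)$ reveals $v_{a,j}$.

A query to $i$ reveals the first unrevealed link of each chain, provided $i$ owns it. The simulated answer ignores all links that remain unrevealed. It also replaces $V$ by $V_S$, which imposes only the constraints revealed before the query.

In case 1, the simulated and true runs agree by induction. Each query is orthogonal to the unrevealed vectors, so every link after the first unrevealed one has value $-\theta$.

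In case 2, condition on the owners and the simulated history. The unrevealed vectors form a uniform orthonormal family in the orthogonal complement of the revealed ones. This complement has dimension at least $d/2$. Let $x_\perp$ be the projection of $x$ onto it, and let $u_S(x)$ be the minimum-norm maximizer for $V_S(x)$.

By concentration on the sphere, with failure probability at most $4(Q+1)de^{-\gamma^2d/4}\le0.01$, every query and the output satisfy
$$|\langle v,u_S(x)\rangle|\le\gamma,\qquad|\langle v,x\rangle|\le\gamma\|x_\perp\|\le\gamma V_S(x)$$
for every vector $v$ that is unrevealed at that time. The first inequality shows that $V(x)=V_S(x)$, with the same minimum-norm maximizer. The second, with (10), shows that every link after the first unrevealed one is smaller than $2\gamma\omega(x)$. So the two runs agree on this event.

**Step 3: Most chains remain incomplete.** Fix everything except the owner of one link. Until that link is revealed, the simulated run does not depend on its owner. Hence the probability that it is revealed within $t$ queries of becoming the first unrevealed link is at most $t/N$.

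If a chain is completed within $Q$ queries, at least $k/2$ of its waiting times are at most $N/25$. By Markov's inequality, this has probability at most $2/25$. Applying Markov's inequality again, at least $m/2$ chains remain incomplete with probability at least $0.84$.

The true run stops within $Q$ queries with probability at least $3/4$. By a Chernoff bound, with probability at least $0.99$ no component owns more than $B=C(mk/N+\log(2N))$ links. All these events, and that of Step 2, hold together with probability greater than $1/2$.

**Step 4: The error.** Work on these events and evaluate at the output. For an incomplete chain, telescoping and (10) give
$$\sum_j(\lambda_{a,j}-2\gamma\omega)=\alpha-(k-1)\theta-\langle v_{a,k},\hat x\rangle-2k\gamma\omega\ge\tfrac38\alpha-3k\gamma\omega.$$
In case 1 the inequality holds because $\omega$ and the inner product both vanish.

If $3k\gamma\omega\le\alpha/8$, then comparing $\ell_1$ and $\ell_2$ norms gives
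$$3\sum_if_i(\hat x)\ge\frac{m\alpha}{8\sqrt B}=\frac1{8k}\sqrt{\frac{mk}B}.$$
Otherwise we are in case 2 and $\omega>\alpha/(24k\gamma)\ge1/(9\sqrt k)$, so $3\sum_if_i(\hat x)\ge N/(9\sqrt k)$. Either bound suffices, and averaging over the random instance proves the lemma. ∎

**Proof of Theorem 4.3.** The upper bound follows from Theorem 4.1. Take $T_i\propto w_i/\sqrt{c_i}$ on $L$, and use $\|a\|_{(\bar d)}\le\sqrt\Lambda\,\|a\|_{(d)}$ on $M$.

For the lower bound we construct a partition. Let $c_{\max}=\max_ic_i$. Put components with $w_i/\epsilon\le1/n$ in $L$. Put the remaining components with $c_i\le c_{\max}/(nd)$ in $H$. Together they contribute $O(c_{\max})$ to $\mathcal K^\circ$.

Split the others into $J=O(\log^2(ndW/\epsilon))$ classes, within which $w_i/\epsilon$ and $c_i$ vary by at most a factor of $2$. Consider a class of size $N$ whose smallest such values are $u$ and $c$. Put $k_0=u\sqrt{\min\{N,d\}}$, and assign the class as follows.

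| Condition | Group | Charge |
|---|---|---|
| $(Nu)^2\le d$ | $L$ | $c(Nu)^2$ |
| $(Nu)^2>d$ and $k_0\le d$ | $M$ | $c(d+Nk_0)$ |
| otherwise | $H$ | $cNd$ |

The rates $2Jk_0$ on the medium classes are feasible for $\mathcal C(M)$, by the triangle inequality. Therefore $\mathcal K^\circ=\tilde O(c_{\max}+\text{largest charge})$.

Take the class with the largest charge, and set all other components to zero. Making its members identical and applying (L1) gives
$$c\min\{(Nu)^2,d\}=O(\mathcal K^*+c).$$
Next apply case 1 of Lemma C.1 with $k=\lfloor\min\{k_0,d\}/(C\sqrt{\log(2N)})\rfloor$ and $m=\lfloor d/k\rfloor$. This gives
$$cN\min\{k_0,d\}=\tilde O(\mathcal K^*_{\rm span}+cN),$$
which also holds trivially if $k=0$. The two inequalities bound each of the three charges.

If $d\ge(\sum_iw_i^{2/3})^{3/2}/\epsilon$, every class has $Nk_0\le uN^{3/2}\le d$. The first inequality then suffices, and it holds for unrestricted algorithms. ∎

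**Proof of Theorem 4.4.** The upper bounds follow from (2), SGD and the center-of-gravity method. By (L1) and (L2), every algorithm needs $\Omega(\min\{\delta^{-2},n+d\})$ queries. This settles $\mathcal K^*$ for $\delta\ge\delta_*$.

For span algorithms, apply case 1 of Lemma C.1 as above, with $N=n$ and $u=1/(n\delta)$. If $k\ge1$, it gives $\tilde\Omega(\min\{\sqrt{\min\{n,d\}}/\delta,\ nd\})$ queries. If $k=0$, that expression is $\tilde O(n)$, and (L1) and (L2) already give the claim.

Now let $\delta=\delta_*/\kappa$, and put $d'=1/(8\gamma^2)=\tilde\Omega(d)$. For an integer $1\le k\le\sqrt{d'}$, the choice $m=\lfloor d'/k^2\rfloor$ satisfies case 2 and has $mk\ge d'/(2k)$. With at most $nk/200$ expected queries, the relative error is therefore
$$\tilde\Omega\Big(\min\Big\{\frac1{\sqrt n\,k},\ \frac{\sqrt d}{n\,k^{3/2}}\Big\}\Big).$$
We may thus take $k$ to be the integer part of $k_1$ divided by a sufficiently large polylogarithmic factor, where
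$$k_1=\min\Big\{\frac1{\sqrt n\,\delta},\ \Big(\frac{\sqrt d}{n\delta}\Big)^{2/3},\ \sqrt d\Big\}.$$
Substituting $\delta=\delta_*/\kappa$ gives $nk_1=\min\{\kappa^{2/3}\max\{n,d\},\ n\sqrt d\}$, as required. If the integer part is zero, then $nk_1=\tilde O(n)$, and (L2) gives the bound because $\delta\le n^{-1/2}$. ∎

## D Extension to Strongly Convex Functions

**Corollary D.1.** If $f$ is $\mu$-strongly convex on $\mathcal X$, expected error $\epsilon$ is attainable at expected cost
$$\tilde O\Big(\frac1{n\sqrt{\mu\epsilon}}\Big(\sum_i(G_ic_i)^{2/3}\Big)^{3/2}+\sum_ic_i+d\max_ic_i\Big).$$

*Proof.* If $x$ has error at most $\Delta$, the minimizer lies within distance $\sqrt{2\Delta/\mu}$ of $x$. Apply Theorem 4.2 on the intersection of this ball with $\mathcal X$, with target $\Delta/4$. By Markov's inequality, the result has error at most $\Delta/2$ with probability at least $1/2$. Repeat $O(\Lambda)$ times and keep the best point, evaluating each candidate with one pass.

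Start from $\Delta=W$, and continue until $\Delta\le\epsilon/2$. The total failure probability is at most $\epsilon/(2W)$, and every point of $\mathcal X$ has error at most $W$. The expected error is therefore at most $\epsilon$. The leading terms of the stage costs form a geometric series in $1/\sqrt{\mu\Delta}$, which gives the stated bound. ∎
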